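# The price of non Gaussian noise in fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a linear subspace $V$ of $\mathbb R^n$, consider the best constant with which the oracle inequality of Birgé and Massart can hold for all collections of linear models contained in $V$. We determine this constant for every $V$, for noise tails ranging from almost Gaussian to finite variance. It is given by the inverse of the smallest eigenvalue of a randomly reweighted Gram matrix, up to numerical factors for sub-exponential noise and up to powers in general. As a consequence, Gaussian oracle inequalities and Gaussian minimax bounds remain valid on $V$ under a second moment assumption if and only if they remain valid for Laplace noise. This happens if and only if the design stays well conditioned when a fixed fraction of the observations is deleted at random.

**Mathematics Subject Classification.** 62G08, 62J05, 62C20.

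**Keywords.** Model selection, oracle inequalities, heavy tails, minimax risk, missing observations.

## 1. Introduction

Suppose that we observe
$$Y_i=s_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$
where $s\in\mathbb R^n$ is unknown and the $\varepsilon_i$ are independent, centered and of unit scale. We write $\|\cdot\|$ for the unnormalized Euclidean norm. Let $(S_m)$ be an at most countable collection of linear subspaces with dimensions $D_m$, and let the weights $w_m$ satisfy $\sum_m e^{-w_m}\le1$. For Gaussian noise, Birgé and Massart [7] built an estimator such that, for all $s$,
$$\mathbb E\|\hat s-s\|^2\le\Gamma\,\inf_m\big\{\operatorname{dist}(s,S_m)^2+D_m+w_m+1\big\}, \tag{2}$$
where $\Gamma$ is a numerical constant. No condition on the models is needed, and the same is true for sub-Gaussian noise [5].

For heavier tails, (2) cannot hold with a numerical constant for all collections, as the estimation of sparse vectors shows [10]. Baraud [2] handled noise with finitely many moments by limiting the number of models of each dimension. Sauvé [18] restricted instead their location. She allows collections of any complexity, provided that they consist of histograms lying in one space $V=S_{M_0}$ whose cells contain at least $(\log n)^2$ points. She assumes exponential moments, and suggests that no moment of finite order would suffice for such collections. Baraud [3] extended her result to other spaces $V$, under conditions on the leverages of $V$ and on the sup-norms of projectors.

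These conditions are only sufficient. So is the spreadness of the design used in regression with oblivious outliers [11], although Chen and d'Orsi [9] constructed poorly spread designs on which estimation is impossible. Recent characterizations of minimax rates under heavy tails [14, 16] deal with random designs or repeated observations.

We answer the question behind the assumptions of [18] and [3]: *for a given space $V$ and given tails, what is the best $\Gamma$ such that (2) can be achieved for all collections inside $V$?*

Let the columns of $U$ be an orthonormal basis of $V$, and let $X_1,\dots,X_n$ be independent standard exponential variables. For the noise considered by Sauvé, the answer is, up to numerical factors,
$$\text{the median of }\ \Big\|\Big(U^{\top}\operatorname{diag}\Big(\frac1{1+X_i}\Big)U\Big)^{-1}\Big\|_{\rm op}.$$
For other tails, $1+X_i$ is replaced by another function of $X_i$. It follows that the designs on which $\Gamma$ stays bounded do not depend on the tails. They are the designs that tolerate randomly missing observations. On these designs a finite variance is enough, and on all others even a known Laplace noise is too heavy.

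The main difficulty is that the random eigenvalue involves vectors whose coordinates live on many scales, whereas Fano's lemma sees one scale at a time. Adding up the scales would cost a factor growing with $n$. Lemma 4.2 shows that in a linear space nothing is lost, and we use it for both the lower and the upper bound. The relation between outliers and missing data that results is reminiscent of the relation between errors and erasures for binary linear codes [13].

Section 2 sets up the framework and Section 3 states the results. Section 4 presents the two inequalities on which they rest. Sections 5 and 6 contain the remaining proofs.

## 2. The statistical framework

The letters $c,C$ denote positive numerical constants, and $c_B,C_B$ denote constants depending only on $B$. Medians are taken to be the smallest ones. Inequalities between vectors are coordinatewise, and $|z|=\sum_i z_i$ for $z\ge0$.

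### 2.1. The random perturbations

A *profile* is a nondecreasing unbounded function $\nu$ on $[0,\infty)$ such that $\log\nu$ is concave and $1\le\nu(x)\le e^x$. It satisfies
$$\nu(x+y)\le e^y\nu(x),\qquad \nu(kx)\le\nu(x)^k\qquad(x,y\ge0,\ k\ge1). \tag{3}$$
It is *$B$-doubling* if $\nu(2x)\le B\nu(x)$ for all $x$. In that case $\nu(x)\le eB\,x^{\log_2B}$ for $x\ge1$. Define
$$\varphi(t)=\min_{x\ge0}\Big\{x+\frac{t^2}{\nu(x)}\Big\}\quad(t\in\mathbb R),\qquad\varphi(u)=\sum_i\varphi(u_i)\quad(u\in\mathbb R^n).$$
The class $\mathcal P_\nu$ consists of the noises with independent centered coordinates such that $\mathbb Ee^{\varphi(\varepsilon_i)}\le2$. The coordinates need not be symmetric or identically distributed. Three cases are of particular interest.

- For $\nu(x)=1+x$, the function $\varphi$ is Huber's function. Sauvé's assumption is $\log\mathbb Ee^{t\varepsilon_i}\le\sigma^2t^2/(2-2b|t|)$ for $|t|<1/b$. It implies that $\varepsilon/(8\sigma+8b)$ belongs to $\mathcal P_\nu$.
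- The doubling profile $\nu(x)=(1+x/\gamma)^\gamma$ corresponds to Weibull tails of exponent $2/(1+\gamma)$.
- The profile $\nu(x)=e^{2x/q}$, with $q\ge2$, corresponds to a finite moment of order $q$.

Let $\mathcal P_2$ be the class of independent centered noises with variances at most 1. If $\varepsilon\in\mathcal P_2$, then $\varepsilon/\sqrt e\in\mathcal P_{\exp}$.

A law $\mu$ on $\mathbb R$ is *$\nu$-heavy* if its Kullback–Leibler divergences satisfy $\mathrm{KL}(\mu(\cdot-t),\mu)\le2\varphi(t)$ for all $t$. For the Laplace law of variance 1 this divergence is at most $\min(t^2,\sqrt2|t|)$, so that law is heavy for $\nu(x)=1+x$.

**Lemma 2.1.**

1. *$\varphi(t)=t^2$ for $|t|\le1$, and $1+\log t^2\le\varphi(t)\le t^2$ for $|t|\ge1$. In particular $\mathcal P_\nu\subset\mathcal P_2$.*
2. *$\varphi(\theta t)\ge\theta^2\varphi(t)$ for $0\le\theta\le1$, and $\varphi(t+t')\le2\varphi(t)+2\varphi(t')$.*
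3. *$t^2\le\varphi(t)\,\nu(\varphi(t))$.*
4. *For $\varepsilon\in\mathcal P_\nu$ and $x\ge1$, $\ \mathbb E[\varepsilon_i^2\mathbf 1_{\varphi(\varepsilon_i)\ge x}]\le2x\nu(x)e^{-x}$.*
5. *The law $\mu_\nu$ with density proportional to $e^{-2\varphi}$ is $\nu$-heavy, and i.i.d. noise with this law belongs to $\mathcal P_\nu$.*

*Proof.* The bounds in 1 follow from $1\le\nu(x)\le e^x$, and they give $e^{\varphi(t)}\ge1+t^2$. Write $\varphi(t)=\Phi(t^2)$. As a minimum of increasing affine functions, $\Phi$ is concave and nondecreasing, and $\Phi(0)=0$. This gives 2.

Let $y$ attain the minimum defining $\varphi(t)$, and put $\beta=t^2/\nu(y)$. Then $\varphi(t)=y+\beta$ and $t^2=\beta\nu(y)$, which gives 3.

Suppose that $\varphi(t)\ge x\ge1$. If $y\ge x$, then $t^2e^{-\varphi(t)}=\beta e^{-\beta}\nu(y)e^{-y}\le\nu(x)e^{-x}$. If $y<x$, then $t^2e^{-\varphi(t)}\le\nu(x)\varphi(t)e^{-\varphi(t)}\le x\nu(x)e^{-x}$. This gives 4.

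Under $\mu_\nu$, assertion 1 yields $\mathbb Ee^{\varphi(\varepsilon_1)}\le(\int_{-1}^1e^{-t^2}dt+2/e)/\sqrt{\pi/2}<2$. By symmetry and concavity,
$$\mathbb E\varphi(\varepsilon_1+t)\le\mathbb E\Phi(\varepsilon_1^2+t^2)\le\mathbb E\varphi(\varepsilon_1)+\varphi(t).$$
The divergence equals $2\,\mathbb E[\varphi(\varepsilon_1+t)-\varphi(\varepsilon_1)]$, which proves 5. ∎

### 2.2. The price and the design

Let $V\ne\{0\}$ be a subspace of $\mathbb R^n$, for instance the column space of a design matrix, and let $\mathcal P$ be a class of noises. The *price* $\Gamma(V,\mathcal P)$ is the infimum of the numbers $\Gamma\ge1$ with the following property. For every collection of subspaces $S_m\subset V$ and all weights with $\sum e^{-w_m}\le1$, some estimator satisfies (2) for all $s\in\mathbb R^n$ and all noises in $\mathcal P$.

For $T\subset\mathbb R^n$, the minimax risk is
$$\mathcal R(T,\mathcal P)=\inf_{\hat s}\ \sup_{s\in T,\ \varepsilon\in\mathcal P}\mathbb E\|\hat s-s\|^2.$$
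We write $\mu$ in place of $\mathcal P$ when the noise is i.i.d. with known law $\mu$.

We compare these quantities with two indices of the design. Let $X$ have independent standard exponential coordinates, and define
$$R(x)=\max_{u\in V\setminus\{0\}}\frac{\|u\|^2}{\sum_iu_i^2/\nu(x_i)},\qquad\Lambda_\nu(V)=\operatorname{median}R(X).$$
Let the random set $E$ contain each index independently with probability $p\in(0,1)$, and define
$$\kappa_p(V)=\operatorname{median}\ \sup_{u\in V\setminus\{0\}}\frac{\|u\|^2}{\sum_{i\notin E}u_i^2}\in[1,\infty].$$
The supremum is the largest factor by which the loss of the observations in $E$ inflates the variance of a least squares contrast. The definition of $\kappa_p$ also applies when $V$ is only a *cone*, by which we mean a set stable under scalar multiplication.

Take $E=\{i:X_i>x\}$ and $p=e^{-x}$. Then
$$\frac1{\nu(x)}\sum_{i\notin E}u_i^2\le\sum_i\frac{u_i^2}{\nu(X_i)}\le\sum_{i\notin E}u_i^2+\frac{\|u\|^2}{\nu(x)},$$
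and therefore
$$\Lambda_\nu(V)\le\nu(x)\kappa_p(V),\qquad\kappa_p(V)\le2\Lambda_\nu(V)\ \text{ if }\ \nu(x)\ge2\Lambda_\nu(V). \tag{4}$$

## 3. The main theorems

**Theorem 3.1.** *Let $\nu$ be a profile, $\mu$ a $\nu$-heavy law and $V$ a subspace of $\mathbb R^n$. Put $\Lambda=\Lambda_\nu(V)$. Then*
$$\Gamma(V,\mu)\ge c\,\Lambda^{c}\qquad\text{and}\qquad\Gamma(V,\mathcal P_\nu)\le C\Lambda^{C}.$$
*If $\nu$ is $B$-doubling, then*
$$\Gamma(V,\mu)\ge c_B\,\Lambda\qquad\text{and}\qquad\Gamma(V,\mathcal P_\nu)\le C_B\,\Lambda .$$

Since $\Gamma(V,\mu_\nu)\le\Gamma(V,\mathcal P_\nu)$, these bounds are two-sided. For $\nu(x)=1+x$ they give the formula of the introduction. The lower bounds use only one-dimensional models, one of which contains $s$.

**Theorem 3.2.** *Let $\mathcal V$ be a family of subspaces, where $n$ may vary, and let $\mathcal L$ be the Laplace law of variance 1. The following statements are equivalent.*

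- *(a) $\sup_{V\in\mathcal V}\kappa_p(V)<\infty$ for some $p>0$.*
- *(b) $\sup_{V\in\mathcal V}\Gamma(V,\mathcal P_2)<\infty$.*
- *(c) $\sup_{V\in\mathcal V}\Gamma(V,\mathcal L)<\infty$.*
- *(d) There is $A<\infty$ such that $\mathcal R(T,\mathcal P_2)\le A\{1+\mathcal R(T,N(0,A))\}$ for every subset $T$ of every $V\in\mathcal V$.*
- *(e) Statement (d) holds with $\mathcal L$ in place of $\mathcal P_2$.*

The models may span all of $\mathbb R^n$, as in sparse regression with more variables than observations. It is then enough to check the deletion condition on pairs of models.

**Theorem 3.3.** *Let $(S_m,w_m)$ be a collection as in (2), and put $\kappa=\kappa_p\big(\bigcup_{m,m'}(S_m+S_{m'})\big)$. If $\kappa<\infty$, some estimator satisfies (2) with $\Gamma=C(\kappa/p)^C$, for all $s$ and all noises in $\mathcal P_2$.*

**Example 1: histograms.** Let $V=S_{M_0}$ have cells of sizes $N_1\le\dots\le N_d$, and put $\rho=\max_j(\log j)/N_j$. Then
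$$\nu(\rho)\le\Lambda_\nu(V)\le2\nu(8\rho+12).$$
Indeed, $R(X)$ is the largest harmonic mean of the $\nu(X_i)$ over a cell. Let $j$ attain $\rho$. Each of the first $j$ cells has all its $X_i\ge\rho$ with probability at least $1/j$. Hence one of them does with probability at least $1-1/e$, which gives the lower bound.

By Chernoff's bound, the average of the $X_i$ over the $j$-th cell exceeds $4\rho+6$ with probability at most $(2e^{-2\rho-3})^{N_j}\le j^{-2}/10$. When it does not, at least half of these $X_i$ are at most $8\rho+12$. A union bound gives the upper bound.

Thus, for Sauvé's noise, the price of $S_{M_0}$ is of exact order $1+\rho$, whatever the cell sizes.

**Example 2: small leverages.** Suppose that $V$ has dimension $d$ and that the diagonal entries of its orthogonal projector are at most $h$. By the matrix Chernoff bound [20], the probability that $E$ carries half of the squared norm of some nonzero $u\in V$ is at most $d(2ep)^{1/(2h)}$. Hence $\kappa_p\le2$ for $p=e^{-2}(2d)^{-2h}$, and
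$$\Lambda_\nu(V)\le2\nu\big(2+2h\log(2d)\big).$$
For trigonometric polynomials on a regular grid, $h=d/n$. Their price is therefore bounded, under finite variance, for $d$ up to order $n/\log n$. Proposition 3 of [3] requires exponential moments and $d$ of order at most $\sqrt n/\log n$.

**Example 3: proportional dimension.** Let $V$ be spanned by $n/2$ independent standard Gaussian vectors. The usual bounds on extreme singular values give $\kappa_{1/4}(V)\le C$ with probability tending to one, so the price is bounded. A histogram with cells of size two has the same dimension and asymptotically the same leverages, yet its price is unbounded. Leverages therefore do not determine the answer.

**Remark 3.4.** The estimator of Section 6 is not a least squares estimator, and we do not claim that it can be computed efficiently. It uses the profile and the scale of the noise, but not its law. The constants are very large and have not been optimized. The price is a worst case over the collections inside $V$, and a particular collection may be cheaper.

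## 4. Two key inequalities

Fix a profile $\nu$ and a cone $\mathcal C\subset\mathbb R^n$, and put $a=2^{-11}$. Adapting a notion of Talagrand [19], we call a random vector $\xi$ with finitely many values in $\mathbb N^n$ *spread* if
$$\mathbb P(\xi\ge z)\le3e^{-|z|}\qquad\text{for all }z\in\mathbb N^n.$$
Its coordinates may be dependent. For $\lambda\ge1$, call $\zeta\in\mathbb N^n$ *$\lambda$-bad* if $\|u\|^2>\lambda\sum_iu_i^2/\nu(a\zeta_i)$ for some $u\in\mathcal C$. Consider the property

> $(\mathrm S_\lambda)$ No spread vector takes only $\lambda$-bad values.

Put $\bar\lambda=e^{40}\lambda^{2^{17}}$ for the general statements, and $\bar\lambda=e^{40}B^{17}\lambda$ for the statements on $B$-doubling profiles. If $\zeta$ is not $\lambda$-bad, then
$$\|u\|^2\le\bar\lambda\sum_i\frac{u_i^2}{\nu(40\zeta_i+40)}\qquad\text{for all }u\in\mathcal C. \tag{5}$$
Indeed, $\nu(40\zeta_i+40)\le e^{40}\nu(2^{17}a\zeta_i)$. In the doubling case (5) follows at once. In general it follows from (3) and Jensen's inequality with the weights $u_i^2/\|u\|^2$.

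Robust tests between two vectors $t$ and $t'$ only detect $\varphi(t-t')$, which may be much smaller than $\|t-t'\|^2$. The first lemma says that the two quantities are comparable when both residuals $Y-t$ and $Y-t'$ look like noise. It takes the place of the truncation event $\Omega_\delta$ of [18].

**Lemma 4.1.** *Assume $(\mathrm S_\lambda)$ and put $K=24\bar\lambda$. There is a nonempty set $\mathcal K\subset\mathbb R^n$ such that $H=\operatorname{dist}(\cdot,\mathcal K)^2$ satisfies*
$$\|r-r'\|^2\le K\{\varphi(r-r')+H(r)+H(r')\}\qquad\text{whenever }r-r'\in\mathcal C, \tag{6}$$
*and $\mathbb EH(\varepsilon)\le\eta$ for all $\varepsilon\in\mathcal P_\nu$. Here $\eta=CK$ in general, and $\eta=C_B$ if $\nu$ is $B$-doubling.*

*Proof.* **Construction.** Let $J\ge1$ be the smallest integer with $\nu(40J)\ge2\bar\lambda$. Let $Q$ be the product law on $\{0,\dots,J\}^n$ under which each coordinate is at least $j$ with probability $e^{-4j}$, for $0\le j\le J$.

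Let $(\xi,\xi')$ be any coupling of $Q$ with itself. If $\xi\vee\xi'\ge z$, the support of $z$ splits into a part where $\xi\ge z$ and a part where $\xi'\ge z$. There are at most $2^{|z|}$ splittings, and in each of them one part carries at least half of $|z|$. Hence
$$\mathbb P(\xi\vee\xi'\ge z)\le2^{|z|}e^{-2|z|}\le e^{-|z|}.$$
So $\xi\vee\xi'$ is $\lambda$-bad with probability less than $1/3$. Otherwise, conditioning on that event would contradict $(\mathrm S_\lambda)$.

By the max-flow min-cut theorem, the largest mass that a coupling can give to a set of pairs is the minimum of $Q(A)+Q(A')$, over the sets $A,A'$ such that each of these pairs has its first entry in $A$ or its second in $A'$. Taking the complement of $A\cup A'$, we obtain a set $\mathcal T$ with $Q(\mathcal T)\ge2/3$ such that $\xi\vee\xi'$ is not $\lambda$-bad for any $\xi,\xi'\in\mathcal T$. Define
$$l(t)=\min(\lfloor\varphi(t)/10\rfloor,J),\qquad\mathcal K=\{y\in\mathbb R^n:\ (l(y_i))_i\le\xi\text{ for some }\xi\in\mathcal T\}.$$

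**Proof of (6).** Take $y,y'\in\mathcal K$, with associated $\xi,\xi'\in\mathcal T$. Put $\zeta=\xi\vee\xi'$, $v=y-y'$ and $u=r-r'$. If $\zeta_i<J$, Lemma 2.1 gives $\varphi(v_i)\le40\zeta_i+40$, and then $v_i^2/\nu(40\zeta_i+40)\le\varphi(v_i)$. The indices with $\zeta_i=J$ contribute at most $\|u\|^2/(2\bar\lambda)$ to the sum in (5). Therefore
$$\frac{\|u\|^2}{2\bar\lambda}\le2\varphi(v)+2\|u-v\|^2\le4\varphi(u)+6\|u-v\|^2\le4\varphi(u)+12\|r-y\|^2+12\|r'-y'\|^2.$$
Taking the infimum over $y$ and $y'$ gives (6).

**Bound on $\mathbb EH(\varepsilon)$.** We use a sequential coupling in the manner of Marton [15]. Let $\Pi=Q(\cdot\mid\mathcal T)$, so that $\mathrm{KL}(\Pi,Q)\le\log(3/2)$. Choose uniform variables $\tau_i$ such that the pairs $(\varepsilon_i,\tau_i)$ are independent and, almost surely,
$$l(\varepsilon_i)\ge j\iff\tau_i\le\mathbb P(l(\varepsilon_i)\ge j).$$
Build $\xi$ with law $\Pi$ by setting $\xi_i=\max\{j:\tau_i\le\pi_i(j)\}$. Here $\pi_i(j)$ is the conditional probability under $\Pi$ that the $i$-th coordinate is at least $j$, given $\xi_1,\dots,\xi_{i-1}$.

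Let $J_i$ be the smallest $j\in\{1,\dots,J\}$ with $\pi_i(j)<e^{-4j}/2$, and put $J_i=\infty$ if there is none. For $j\ge1$ we have $\mathbb P(l(\varepsilon_i)\ge j)\le2e^{-10j}\le e^{-4j}/2$. Thus $l(\varepsilon_i)\le\xi_i$ unless $l(\varepsilon_i)\ge J_i$. Setting the exceptional coordinates of $\varepsilon$ to zero gives a point of $\mathcal K$, so
$$H(\varepsilon)\le\sum_i\varepsilon_i^2\,\mathbf 1_{\varphi(\varepsilon_i)\ge10J_i}.$$

Condition on $\xi_1,\dots,\xi_{i-1}$ and suppose that $J_i=j<\infty$. By Lemma 2.1, the $i$-th term has conditional mean at most $20j\nu(10j)e^{-10j}$. On the other hand, by comparison with the Hellinger distance, the divergence between the conditional law of $\xi_i$ and the marginal of $Q$ is at least
$$\big(e^{-2j}-\sqrt{\pi_i(j)}\big)^2\ge e^{-4j}/12.$$
By the chain rule, the expected divergences add up to $\mathrm{KL}(\Pi,Q)$. Hence
$$\mathbb EH(\varepsilon)\le240\log(3/2)\max_{1\le j\le J}j\,\nu(10j)e^{-6j}.$$
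This is at most $C_B$ in the doubling case. In general it is at most $CK$, because $\nu(10J)\le e^{10}\nu(10J-10)\le2e^{10}\bar\lambda$. ∎

The second lemma derives $(\mathrm S_\lambda)$ from an entropy bound when $\mathcal C=V$ is a subspace. Put $V(k)=\{v\in V:\varphi(v)\le k\}$ and consider the property

> $(\mathrm E_\lambda)$ For all $k\ge1$, every subset of $V(k)$ whose pairwise squared distances exceed $\lambda k$ has at most $e^{6k}$ points.

**Lemma 4.2.** *Let the subspace $V$ satisfy $(\mathrm E_\lambda)$, with $\lambda\ge1$. Let $\xi$ be a spread vector and $u$ a random unit vector of $V$, defined on the same finite probability space. Then*
$$\Theta:=\mathbb E\sum_i\frac{u_i^2}{\nu(a\xi_i)}\ \ge\ \frac1{400\lambda}.$$
*In particular, $V$ satisfies $(\mathrm S_{400\lambda})$.*

## 5. Proof of Lemma 4.2

We may assume that all outcomes have positive probability. Let $\operatorname{Ent}(\mathcal A)$ be the Shannon entropy of a partition $\mathcal A$ of the probability space, and define
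$$\mathcal E(k)=\max\big\{\mathbb E\|\mathbb E[u\mid\mathcal A]\|^2:\ \operatorname{Ent}(\mathcal A)\le k\big\}.$$
This is the part of $u$ that can be explained with entropy $k$. It equals 1 for large $k$. We shall bound the increments of $\mathcal E$ by weighted squares of martingale increments, whose sum is of order $\Theta$.

**Step 1: regular partitions.** We claim that every partition $\mathcal A$ has a refinement $\mathcal A'$, with an $\mathcal A'$-measurable vector $z\le\xi$ in $\mathbb N^n$, such that for all $i$ and all $j\ge1$,
$$\mathbb P(\xi_i\ge z_i+j\mid\mathcal A')\le e^{-j/2},\qquad\operatorname{Ent}(\mathcal A')\le2\operatorname{Ent}(\mathcal A)+4,\qquad\mathbb E|z|\le\operatorname{Ent}(\mathcal A')+\log3. \tag{7}$$
The construction adapts the density-restoring partitions of Göös, Pitassi and Watson [12].

Fix a cell $A$ of $\mathcal A$, and start from the remainder $L=A$. Choose a maximal $z\in\mathbb N^n$ such that $A'=L\cap\{\xi\ge z\}$ satisfies $\mathbb P(A')\ge e^{-|z|/2}\mathbb P(L)$. Such a $z$ exists, since $0$ qualifies and $\xi$ is bounded. Declare $A'$ a cell, remove it from $L$, and repeat until $L$ is empty.

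Maximality of $z$ gives the first inequality in (7). Since $\xi$ is spread, $|z|\le\log(3/\mathbb P(A'))$, which gives the third. Inserting this bound into $\mathbb P(A')\ge e^{-|z|/2}\mathbb P(L)$ yields
$$\log\frac1{\mathbb P(A')}\le\log3+2\log\frac1{\mathbb P(L)}.$$
Summing over the successive cells $A'\subset A$, each with its own remainder $L$, we have
$$\sum\mathbb P(A')\log\frac1{\mathbb P(L)}\le\int_0^{\mathbb P(A)}\log\frac1x\,dx=\mathbb P(A)\Big(1+\log\frac1{\mathbb P(A)}\Big).$$
The second inequality in (7) follows.

**Step 2: a filtration.** Fix $k_0\in\{32,128\}$ and put $k_\ell=16^\ell k_0$. Let $\mathcal A_{-1}$ be trivial. Obtain $(\mathcal A_\ell,z_\ell)$ by applying Step 1 to the common refinement of $\mathcal A_{\ell-1}$ and of a partition attaining $\mathcal E(k_\ell)$. Put $U_\ell=\mathbb E[u\mid\mathcal A_\ell]$ for $\ell\ge0$. By induction,
$$\operatorname{Ent}(\mathcal A_\ell)\le3k_\ell,\qquad\mathbb E|z_\ell|\le4k_\ell,\qquad\mathbb E\|U_\ell\|^2\ge\mathcal E(k_\ell). \tag{8}$$
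Let $\delta_0=U_0$ and $\delta_\ell=U_\ell-U_{\ell-1}$ for $\ell\ge1$. These vectors belong to $V$, because $V$ is linear. Put
$$q_\ell=\sum_i\frac{\delta_{\ell,i}^2}{\nu(az_{\ell,i})}.$$

**Step 3: a weighted square function bound.** We show that
$$\sum_{\ell\ge0}\mathbb Eq_\ell\le26\,\Theta. \tag{9}$$
Weighted martingale inequalities of this kind are classical, and we give a direct proof.

Fix $i$. Put $\omega=\nu(a\xi_i)$, $\omega_\ell=\nu(az_{\ell,i})$ and $W_\ell=\mathbb E[\omega\mid\mathcal A_\ell]$. By (3) and (7),
$$\omega_\ell\le\omega,\qquad\mathbb E[\omega^2\mid\mathcal A_\ell]\le\frac{\omega_\ell^2}{1-4a}\le2\omega_\ell^2,\qquad W_\ell\le\sqrt2\,\omega_\ell.$$
Under the measure $\omega\,d\mathbb P$, the ratio $M_\ell=U_{\ell,i}/W_\ell$ is the conditional expectation of $u_i/\omega$ given $\mathcal A_\ell$. With $M_{-1}=0$,
$$\delta_{\ell,i}=W_\ell(M_\ell-M_{\ell-1})+M_{\ell-1}(W_\ell-W_{\ell-1}).$$
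By orthogonality of martingale increments under $\omega\,d\mathbb P$,
$$\sum_{\ell\ge0}\mathbb E\big[W_\ell(M_\ell-M_{\ell-1})^2\big]\le\mathbb E[u_i^2/\omega].$$

For the second term, put $\beta_\ell=(W_\ell-W_{\ell-1})^2/W_\ell$. Since $W_\ell\ge\omega_j$ for $\ell>j$,
$$\mathbb E\Big[\sum_{\ell>j}\beta_\ell\,\Big|\,\mathcal A_j\Big]\le\frac{\mathbb E[\omega^2\mid\mathcal A_j]}{\omega_j}\le2\omega_j\le2\omega.$$
Let $M_\ell^*=\max_{j\le\ell}M_j^2$. Summation by parts and Doob's inequality under $\omega\,d\mathbb P$ give
$$\sum_{\ell\ge1}\mathbb E[M_{\ell-1}^2\beta_\ell]\le\sum_{j\ge0}\mathbb E\Big[(M_j^*-M_{j-1}^*)\sum_{\ell>j}\beta_\ell\Big]\le2\,\mathbb E\big[\omega\sup_jM_j^2\big]\le8\,\mathbb E[u_i^2/\omega].$$
Thus $\sum_\ell\mathbb E[\delta_{\ell,i}^2/W_\ell]\le18\,\mathbb E[u_i^2/\omega]$. As $18\sqrt2\le26$, summing over $i$ proves (9).

**Step 4: compressing an increment.** We show that, for $\ell\ge1$,
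$$\mathcal E(16k_{\ell-1})-\mathcal E(4k_{\ell-1})\le4\lambda\,\mathbb Eq_\ell. \tag{10}$$
Put $\bar q=\mathbb Eq_\ell$. We first construct an $\mathcal A_\ell$-measurable vector $\hat\delta$, of entropy at most $k_{\ell-1}$, such that $\mathbb E\|\delta_\ell-\hat\delta\|^2\le4\lambda\bar q$. If $\bar q=0$, take $\hat\delta=0$. Otherwise define
$$r=\lfloor q_\ell/\bar q\rfloor+1,\qquad k=\lfloor a|z_\ell|\rfloor+1,\qquad v=\sqrt{k/(r\bar q)}\;\delta_\ell.$$
Then $\mathbb Er\le2$ and, by (8), $\mathbb Ek\le1+k_{\ell-1}/32$. Choosing $x=az_{\ell,i}$ in the definition of $\varphi(v_i)$ shows that
$$\varphi(v)\le a|z_\ell|+\frac{kq_\ell}{r\bar q}\le2k.$$

For each integer $k$, fix a maximal subset of $V(2k)$ whose pairwise squared distances exceed $2\lambda k$. By $(\mathrm E_\lambda)$ it has at most $e^{12k}$ points. Let $\hat v$ be its point nearest to $v$, and put $\hat\delta=\sqrt{r\bar q/k}\,\hat v$. Then $\|\delta_\ell-\hat\delta\|^2\le2\lambda r\bar q$, which has mean at most $4\lambda\bar q$.

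The entropy of a positive integer variable is at most its mean, as one sees by comparison with the law $(2^{-j})_{j\ge1}$. So the entropy of $(r,k,\hat v)$, and hence that of $\hat\delta$, is at most
$$\mathbb Er+13\,\mathbb Ek\le15+\tfrac{13}{32}k_{\ell-1}\le k_{\ell-1}.$$

The vector $U_{\ell-1}+\hat\delta$ is thus measurable with respect to a partition of entropy at most $4k_{\ell-1}$. It is also $\mathcal A_\ell$-measurable. Therefore
$$1-\mathcal E(4k_{\ell-1})\le\mathbb E\|u-U_{\ell-1}-\hat\delta\|^2=\mathbb E\|u-U_\ell\|^2+\mathbb E\|\delta_\ell-\hat\delta\|^2\le1-\mathcal E(k_\ell)+4\lambda\bar q,$$
which is (10).

**Step 5: conclusion.** The intervals $[4k_{\ell-1},16k_{\ell-1}]$, for $\ell\ge1$ and the two choices of $k_0$, tile $[128,\infty)$. Summing (10) and using (9) for each of the two filtrations gives
$$1-\mathcal E(128)\le208\lambda\Theta.$$
Now take $k_0=128$. By (8), $\mathbb P(a|z_0|>1)\le1/4$. We always have $\|U_0\|\le1$, and $\|U_0\|^2\le e\,q_0$ when $a|z_0|\le1$. Hence
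$$\mathcal E(128)\le\mathbb E\|U_0\|^2\le\tfrac14+26e\,\Theta.$$
Altogether $3/4\le279\lambda\Theta$, which proves the inequality.

Finally, suppose that a spread vector takes only $400\lambda$-bad values. Choosing for each value a unit vector $u$ that witnesses its badness gives $\Theta<1/(400\lambda)$, a contradiction. ∎

## 6. Proof of the theorems

### 6.1. The lower bounds in Theorem 3.1

Let $\Gamma=\Gamma(V,\mu)$, which we may assume finite. We claim that $(\mathrm E_{80\Gamma})$ holds.

If $(\mathrm E_\lambda)$ fails, some $V(k)$ contains a set $T$ of $N=\lfloor e^{6k}\rfloor+1$ points whose pairwise squared distances exceed $\lambda k$. For $v\in T$, the divergence of the law of $v+\varepsilon$ from that of $\varepsilon$ is at most $2\varphi(v)\le2k$. By Fano's lemma, any rule for identifying $v$ has average error probability at least $1-(2k+\log2)/\log N\ge1/2$. Hence
$$\mathcal R(T,\mu)\ge\lambda k/8. \tag{11}$$
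On the other hand, apply (2) to the spans of the points of $T$, with weights $\log N$. This gives $\mathcal R(T,\mu)\le\Gamma(2+\log N)\le9\Gamma k$. So $\lambda\le72\Gamma$, which proves the claim.

By Lemma 4.2, $(\mathrm S_\lambda)$ holds with $\lambda=32000\,\Gamma$. For $J$ large enough, the event $\{R(X)\ge\Lambda,\ \max_iX_i\le J\}$ has probability at least $1/3$. Conditionally on it, the vector $\lfloor X\rfloor$ of integer parts is spread. Hence there is an $x$ with $R(x)\ge\Lambda$ such that $\lfloor x\rfloor$ is not $\lambda$-bad. By (5),
$$\Lambda\le R(x)\le\bar\lambda.$$
The two definitions of $\bar\lambda$ give the two lower bounds. ∎

### 6.2. From the random eigenvalue to entropy

**Lemma 6.1.** *Every subspace $V$ satisfies $(\mathrm E_{16\Lambda})$, where $\Lambda=\Lambda_\nu(V)$.*

*Proof.* Consider $N$ points of $V(k)$ whose pairwise squared distances exceed $16\Lambda k$. For each such point $v$, choose $z\in[0,\infty)^n$ with $|z|+\sum_iv_i^2/\nu(z_i)\le k$. By the lack of memory of the exponential law, the event $\{X\ge z,\ R(X-z)\le\Lambda\}$ has probability at least $e^{-k}/2$. Some value $x$ of $X$ therefore lies in at least $Ne^{-k}/2$ of these events. We keep only the corresponding points.

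These points satisfy $q(v)\le k$, where $q(v)=\sum_iv_i^2/\nu(x_i)$. Take the vector $z$ attached to one of them, and put $q'(v)=\sum_iv_i^2/\nu(x_i-z_i)$. The ordered eigenvalues $\alpha_j$ and $\alpha'_j$ of these two quadratic forms on $V$ satisfy $\alpha_j'\ge\max(\alpha_j,1/\Lambda)$. By the Cauchy–Binet formula and (3),
$$\prod_j\max\Big(1,\frac1{\Lambda\alpha_j}\Big)\le\frac{\det q'}{\det q}\le\prod_i\frac{\nu(x_i)}{\nu(x_i-z_i)}\le e^k.$$

Let $V_1$ be spanned by the eigenvectors of $q$ with $\Lambda\alpha_j<1/e$. Then $\dim V_1\le k$. The components of our points orthogonal to $V_1$ have squared norm at most $e\Lambda k$. Their projections on $V_1$ thus have pairwise squared distances above $(16-4e)\Lambda k>4\Lambda k$.

The balls of $V_1$ of radius $\sqrt{\Lambda k}$ centered at these projections are disjoint, and they lie in the ellipsoid $\{q\le4k\}\cap V_1$. Comparing volumes gives $Ne^{-k}/2\le2^ke^{k/2}$. Hence $N\le e^{3k}$. ∎

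### 6.3. The estimator

We compare candidates by robust tests and combine the tests as in the theory of T- and $\rho$-estimators [6, 4]. Small coordinates are handled by a truncation in the spirit of Catoni [8]. The additional ingredient is the penalty $H$ on the residual.

Put $\theta=2^{-12}$ and $c_0=\theta/8$. Let $\psi(x)=\max(-1,\min(x,1))$, and define
$$g(y,u)=\begin{cases}\psi(\theta uy)&\text{if }|u|\le24,\\[2pt] \tfrac12\varphi(u/4)\operatorname{sign}(uy)&\text{if }|u|>24.\end{cases}$$

**Lemma 6.2.** *For $\varepsilon\in\mathcal P_\nu$ and all real $b,u$,*
$$\mathbb E\exp g(\varepsilon_i+b-u/2,\,u)\le\exp\big(b^2-c_0\varphi(u)\big).$$

*Proof.* Let $|u|\le24$. We have $e^{\psi(x)}\le1+x+x^2$, $\mathbb E\varepsilon_i^2\le1$ and $ub\le u^2/4+b^2$. So the left side is at most
$$1+\theta u(b-u/2)+\theta^2u^2(1+2b^2+u^2/2)\le1+b^2-\theta u^2/8,$$
and $\varphi(u)\le u^2$ completes this case.

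Let $|u|>24$ and put $\gamma=\varphi(u/4)$. By Lemma 2.1, $\gamma\ge\varphi(u)/16$ and $\gamma\ge1+\log36>4\log3$. If $|b|\le|u|/4$, the sign equals $-1$ unless $|\varepsilon_i|\ge|u|/4$, which has probability at most $2e^{-\gamma}$. The left side is then at most $3e^{-\gamma/2}\le e^{-\gamma/4}$. If $|b|>|u|/4$, then $\gamma\le b^2$ and $g\le\gamma/2\le b^2-\gamma/4$. ∎

Assume now that a cone $\mathcal C$ satisfies $(\mathrm S_\lambda)$, and take $K,H,\eta$ from Lemma 4.1. Put
$$f(t)=\frac{c_0}4\Big(\varphi(t)+\frac{t^2}K\Big),\qquad F(u)=\sum_if(u_i).$$

**Proposition 6.3.** *Let $\mathcal N\subset\mathbb R^n$ be countable with $\mathcal N-\mathcal N\subset\mathcal C$, and let $\Delta:\mathcal N\to[0,\infty)$ satisfy*
$$\sum_{t\in\mathcal N}e^{-\Delta(t)-F(t-t_0)}\le1\qquad\text{for all }t_0\in\mathcal N. \tag{12}$$
*There is an estimator such that, for all $s\in\mathbb R^n$ and all $\varepsilon\in\mathcal P_\nu$,*
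$$\mathbb E\|\hat s-s\|^2\le CK\inf_{t\in\mathcal N}\big\{\|s-t\|^2+\Delta(t)+\eta+1\big\}.$$

*Proof.* Define
$$G(t,t')=\sum_ig\Big(Y_i-\frac{t_i+t_i'}2,\ t_i'-t_i\Big),\qquad\operatorname{pen}(t)=\Delta(t)+H(Y-t),$$
$$\operatorname{crit}(t)=\sup_{t'\in\mathcal N}\big\{G(t,t')+\operatorname{pen}(t)-\operatorname{pen}(t')\big\}\ge0.$$
Let $\hat s$ be the first point of $\mathcal N$, in a fixed enumeration, with $\operatorname{crit}(\hat s)\le\inf\operatorname{crit}+1$.

Fix $t_0\in\mathcal N$ and put
$$Z=\sup_{t\in\mathcal N}\big\{G(t_0,t)+c_0\varphi(t-t_0)-F(t-t_0)-\Delta(t)\big\}.$$
Lemma 6.2, independence and (12) give $\mathbb Ee^Z\le e^{\|s-t_0\|^2}$. Hence $\mathbb EZ\le\|s-t_0\|^2$.

Inequality (6), applied to the residuals $Y-t_0$ and $Y-t$, gives
$$c_0\varphi(t-t_0)-F(t-t_0)\ge\frac{c_0}{2K}\|t-t_0\|^2-H(Y-t_0)-H(Y-t).$$
With $W=Z+\Delta(t_0)+2H(Y-t_0)$, we deduce that for all $t\in\mathcal N$,
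$$G(t_0,t)+\operatorname{pen}(t_0)-\operatorname{pen}(t)\le W-\frac{c_0}{2K}\|t-t_0\|^2.$$
Thus $\operatorname{crit}(t_0)\le W$. Since $G$ is antisymmetric, we also have $\operatorname{crit}(t)\ge\frac{c_0}{2K}\|t-t_0\|^2-W$. Consequently
$$\frac{c_0}{2K}\|\hat s-t_0\|^2\le2W+1.$$
To conclude, take expectations and use $H(Y-t_0)\le2H(\varepsilon)+2\|s-t_0\|^2$. ∎

### 6.4. The upper bounds in Theorem 3.1

Keep the setting of Proposition 6.3, and suppose that $\mathcal C$ contains every $S_m+S_{m'}$. Let $\mathcal N_m$ be the lattice generated by an orthonormal basis of $S_m$. Put $I=\int_{\mathbb R}e^{-f/2}\ge1$. We claim that
$$\sum_{t\in\mathcal N_m}e^{-F(t-t_0)}\le(eI)^{D_m}\qquad\text{for all }t_0\in\mathbb R^n. \tag{13}$$

The function $f$ satisfies both inequalities of assertion 2 in Lemma 2.1, and $f(t)\le t^2$. So $F(x-t_0)\le2F(t-t_0)+D_m$ for $x$ in the unit cube of $S_m$ centered at $t$. The sum in (13) is therefore at most
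$$e^{D_m}\int_{S_m}e^{-F(x-t_0)/2}\,dx.$$

We use Ball's form of the Brascamp–Lieb inequality [1]. If unit vectors $\vartheta_i$ and numbers $h_i>0$ satisfy $\sum_ih_i\vartheta_i\vartheta_i^\top=\mathrm{Id}$, then for nonnegative integrable functions $f_i$ on $\mathbb R$,
$$\int\prod_if_i(\langle x,\vartheta_i\rangle)^{h_i}dx\le\prod_i\Big(\int f_i\Big)^{h_i}.$$
Write the projection on $S_m$ of the $i$-th canonical basis vector as $\sqrt{h_i}\,\vartheta_i$. Then $h_i\le1$ and $\sum_i h_i=D_m$. Indices with $h_i=0$ contribute factors at most one and can be dropped. Take
$$f_i(y)=\exp\Big\{-\frac{f(\sqrt{h_i}\,y-t_{0,i})}{2h_i}\Big\}.$$
Since $f(\sqrt{h_i}\,y)\ge h_if(y)$, a translation of the variable shows that $\int f_i\le I$. This proves (13).

Hence (12) holds for $\mathcal N=\bigcup_m\mathcal N_m$ and $\Delta(t)=\inf\{w_m+D_m\log(eI):t\in\mathcal N_m\}$. Moreover $\operatorname{dist}(s,\mathcal N_m)^2\le\operatorname{dist}(s,S_m)^2+D_m/4$. Proposition 6.3 now gives (2), for all noises in $\mathcal P_\nu$, with
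$$\Gamma=CK\{\log(eI)+\eta\}. \tag{14}$$

In general $I\le C\sqrt K$, so $\Gamma\le CK^2\le C\lambda^C$. If $\nu$ is $B$-doubling, Lemma 2.1 gives $t^2\le eB\,\varphi(t)^{1+\log_2B}$ for $|t|\ge1$. Then $I\le C_B$, so $\Gamma\le C_B\lambda$.

By Lemmas 6.1 and 4.2, we may take $\mathcal C=V$ and $\lambda=6400\Lambda$. This completes the proof of Theorem 3.1. ∎

### 6.5. Proof of Theorem 3.2

By (4), for any fixed profile $\nu$, statement (a) is equivalent to $\sup_{V}\Lambda_\nu(V)<\infty$. Theorem 3.1 with $\nu=\exp$, applied to $Y/\sqrt e$, shows that (a) implies (b). Clearly (b) implies (c), and (d) implies (e). Theorem 3.1 with $\nu(x)=1+x$ shows that (c) implies (a).

*(a) implies (d).* Take $\nu=\exp$. By Lemmas 6.1 and 4.2, all $V\in\mathcal V$ satisfy $(\mathrm S_\lambda)$ with a common $\lambda$, and hence with common $K$ and $\eta$. Put $\sigma^2=8K/c_0$. Let $T\subset V$ and put $\rho=1+\mathcal R(T,N(0,\sigma^2))$, which we may assume finite. Let $\mathcal N$ be a maximal subset of $T$ whose pairwise squared distances exceed $8\rho$.

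In the Gaussian model, rounding an estimator of risk at most $\rho$ identifies each point of $\mathcal N$ with probability at least $1/2$. By Fano's lemma, a ball of radius $r$ then contains at most $4e^{r^2/\sigma^2}$ points of $\mathcal N$. Since $F(u)\ge2\|u\|^2/\sigma^2$,
$$\sum_{t\in\mathcal N}e^{-F(t-t_0)}\le\sum_{j\ge0}4e^{j+1}e^{-2j}\le e^3.$$
Proposition 6.3 with $\Delta\equiv3$ gives $\mathcal R(T,\mathcal P_{\exp})\le CK(\rho+\eta)$. Rescaling by $\sqrt e$ gives (d), because the Gaussian minimax risk is nondecreasing in the variance.

*(e) implies (a).* For a set $T$ of $N\ge2$ points, least squares gives $\mathcal R(T,N(0,A))\le CA\log N$. Take $\nu(x)=1+x$ and $\mu=\mathcal L$. By (e) and (11), all $V\in\mathcal V$ satisfy $(\mathrm E_\lambda)$ with $\lambda$ depending only on $A$. The last paragraph of Section 6.1 then bounds $\Lambda_\nu(V)$ uniformly. ∎

### 6.6. Proof of Theorem 3.3

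The cone $\mathcal C=\bigcup_{m,m'}(S_m+S_{m'})$ need not be linear, so we replace Lemma 4.2 by a theorem of Pham.

A family $\mathcal H$ of subsets of $\{1,\dots,n\}$ is *$q$-small* if there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$. Theorem 1.4 of [17] states the following, for a numerical constant $C_1\ge1$. Suppose that $\mathcal H$ is not $q$-small and that each $A\in\mathcal H$ carries a probability measure supported on $A$. Then for every integer $r\ge1$, with probability at least $1-2^{-r-1}$, a random set of density $C_1rq$ has mass at least $1-2^{-r}$ for one of these measures.

Take $\nu=\exp$ and $r=\lceil\log_2(4\kappa)\rceil$. Let $j$ be the smallest integer with $3C_1re^{-j}\le p$, and put $\lambda=4\kappa e^j\le C\kappa^2/p$. We show that $\mathcal C$ satisfies $(\mathrm S_\lambda)$.

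Suppose that a spread vector $\xi$ takes only $\lambda$-bad values. Let $\mathcal H$ be the family of possible values of $A=\{i:\xi_i\ge j\}$. For each $A\in\mathcal H$, badness provides a unit vector $u\in\mathcal C$ with
$$\sum_{i\notin A}u_i^2\le e^j/\lambda=\frac1{4\kappa}.$$
Equip $A$ with the probability measure proportional to $(u_i^2)_{i\in A}$.

With $q=3e^{-j}$, we have $\mathbb P(A\supset G)\le q^{|G|}$ for every set $G$. By the union bound, $\mathcal H$ is not $q$-small. Pham's theorem then shows that, with probability greater than $1/2$, a random set $E$ of density $p$ satisfies
$$\sum_{i\notin E}u_i^2\le\frac1{4\kappa}+2^{-r}\le\frac1{2\kappa}$$
for some unit vector $u\in\mathcal C$. This contradicts the definition of $\kappa$.

So $(\mathrm S_\lambda)$ holds, and (14), applied to $Y/\sqrt e$, proves the theorem. ∎
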